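\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{test}{Test}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tL}{\tilde{\Lambda}}
\DeclareMathOperator{\dv}{div}

\title{Testing the number of principal components:\\ a proof of exactness without Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of principal component analysis (PCA) must decide how many components to keep. For a signal matrix observed in Gaussian noise, \citet{ctt} gave a test for each further component and proved that its p-value is exactly uniform under their null hypothesis. Their proof rests on the joint law of the singular values and vectors of a Gaussian matrix, that is, on the Jacobian of the singular value decomposition. We give a self-contained proof that replaces this input by an identity for $2\times2$ matrices and one integration by parts. It uses no Wishart density, no Haar measure and no perturbation formula for singular vectors. The same argument covers their integrated test and their confidence intervals.
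\end{abstract}

\section{Introduction}

\subsection{Overview}
Principal component analysis (PCA) summarizes a data matrix by the leading terms of its singular value decomposition (SVD). Noise also produces singular values, so one needs a way to judge whether the next term carries any signal.

The conditional singular value (CSV) test of \citet{ctt} does this with an exact p-value. For an $N\times p$ matrix, the p-value is a ratio of two Gaussian integrals taken against the weight
\begin{equation}\label{eq:w}
w(x)=\prod_{j=1}^p x_j^{N-p}\prod_{i<j}(x_i^2-x_j^2).
\end{equation}
The work in proving exactness lies in showing that this is the right weight.

A small example shows where it comes from. For $a>b>0$, the singular values $s_1>s_2$ of
$\left(\begin{smallmatrix}a&t\\0&b\end{smallmatrix}\right)$
satisfy $s_1^2+s_2^2=a^2+b^2+t^2$ and $s_1s_2=ab$. Hence
\begin{equation}\label{eq:two}
(s_1\pm s_2)^2=(a\pm b)^2+t^2 .
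\end{equation}
The second derivatives of $s_1\pm s_2$ at $t=0$ are $1/(a\pm b)$, and their sum is the derivative of $\log(a^2-b^2)$ in $a$.

In this paper we turn this example into a proof. A Laplacian varies one matrix entry at a time, so the Laplacian of a singular value requires nothing larger than a $2\times2$ matrix. The gradient of a singular value points in a direction along which the singular vectors stay fixed. Integrating by parts in that direction therefore gives the law of the singular values \emph{given} the singular vectors, which is the law that the test needs.

\subsection{Related work}
The three theorems below are Theorems 2.1--2.3 in the arXiv version of \citet{ctt}; our contribution is the proof. The test for the first component goes back to \citet{tlt}, who used the Kac--Rice formula. For a general component, Choi, Taylor and Tibshirani apply an exponential tilt to the central Wishart eigenvalue density \citep{james} multiplied by Haar measures for the singular vectors. \citet{perry} start from the same joint law and condition on all the singular vectors. We adopt their form of conditioning.

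The last two arguments are brief because they import the joint law. Its usual derivation parametrizes the orthogonal factors, evaluates a Jacobian in $Np$ variables, and identifies the angular part with invariant measures on a Stiefel manifold and an orthogonal group \citep{muirhead,edelman}. None of these steps occurs here.

The closest precedent for our method is the idea of reading a spectral law from the Laplacian. It goes back to \citet{dyson}, and \citet{bakry} develop it for symmetric matrices, using characteristic polynomials and resolvent identities to obtain the marginal law of the spectrum in invariant ensembles. The formula in our Lemma~\ref{lem:lap} is also known. It underlies the eigenvalue diffusion of \citet{bru}, and it is a case of the divergence formula that \citet{candes} obtain by differentiating the SVD. They use that formula for risk estimation, through the integration by parts of \citet{stein}. Our final averaging step is the familiar Fubini argument for the uniqueness of a translation-invariant measure.

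We add two things to these ideas. We evaluate the Laplacian by \eqref{eq:two}, which removes the matrix calculus. We also carry the singular vectors through the integration by parts as constants, so that their distribution never has to be found.

\subsection{Organization of the paper}
Section~\ref{sec:main} sets out the model and states the theorems. Section~\ref{sec:cond} explains how they contain the original statements, and Section~\ref{sec:concl} concludes. The Appendix proves two lemmas and deduces the theorems from them.

\section{Exact Distribution-Based Inference}\label{sec:main}
We observe
\[
Y\sim N(B,\sigma^2I_N\otimes I_p),\qquad N\ge p,
\]
where $\sigma>0$ is known and $B\in\R^{N\times p}$ is arbitrary. Matrices carry the inner product $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. With $U_j$ and $V_j$ the columns of $U\in\R^{N\times p}$ and $V\in\R^{p\times p}$, write the SVD and the signal parameters as
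\[
Y=UDV^T=\sum_{j=1}^p d_jF_j,\qquad F_j=U_jV_j^T,\qquad \tL_j=\langle F_j,B\rangle .
\]
Let $d=(d_1,\dots,d_p)$, in decreasing order, and set $d_0=\infty$ and $d_{p+1}=0$. Define
\[
C=\{x\in\R^p:x_1>\dots>x_p>0\},\qquad \Omega=\{Y:d\in C\}.
\]
The complement of $\Omega$ is the zero set of a nonzero polynomial, namely $\det(Y^TY)$ times the discriminant of the characteristic polynomial of $Y^TY$. Thus $\Omega$ is open and has probability one.

On $\Omega$ each pair $(U_j,V_j)$ is unique up to a common sign. So $F=(F_1,\dots,F_p)$ is a function of $Y$ that records the singular vectors without these signs. We write $\mathcal F$ for the compact set of its possible values.

\subsection{Review of the null hypothesis}
Fix $k\in\{1,\dots,p\}$, and let $U^{-(k-1)}$ and $V^{-(k-1)}$ consist of columns $k,\dots,p$ of $U$ and $V$. The hypothesis under which \citet{ctt} prove exactness is
\begin{equation}\label{eq:null}
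H_{0,k}:\quad U^{-(k-1)}\bigl(U^{-(k-1)}\bigr)^T\,B\,V^{-(k-1)}\bigl(V^{-(k-1)}\bigr)^T=0 .
\end{equation}
Multiplying by $U_j^T$ on the left and by $V_j$ on the right shows that it implies
\begin{equation}\label{eq:zero}
\tL_k=\dots=\tL_p=0 .
\end{equation}

Since \eqref{eq:null} is a condition on $F$, exactness is a conditional statement. Lemma~\ref{lem:law} gives a conditional density of $d$ given $F=f$ that is defined for every $f\in\mathcal F$ and is continuous in $f$. All conditional laws below refer to this version.

\subsection{General hypothesis testing}

\subsubsection{The Conditional Singular Value test}
For $\delta\in\R$, put
\begin{equation}\label{eq:S}
h_\delta(z)=e^{-(z-\delta)^2/(2\sigma^2)}\,z^{N-p}\prod_{j\ne k}|z^2-d_j^2|,
\qquad
\mathbb S_{k,\delta}=\frac{\int_{d_k}^{d_{k-1}}h_\delta(z)\dd z}{\int_{d_{k+1}}^{d_{k-1}}h_\delta(z)\dd z}.
\end{equation}

\begin{test}[CSV]
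The level $\alpha$ rejection region is $\{\mathbb S_{k,0}\le\alpha\}$.
\end{test}

The main theorem says that this test is exact.

\begin{thm}\label{thm:csv}
Suppose that $f\in\mathcal F$ satisfies \eqref{eq:null}, or merely $\tL_k=0$. Then, given $F=f$ and the $d_j$ with $j\ne k$,
\[
\mathbb S_{k,0}\sim\mathrm{Unif}(0,1).
\]
\end{thm}

\subsubsection{The Integrated Conditional Singular Value test}
The integrated (ICSV) test averages over the singular values below $d_k$. For $0<z<d_{k-1}$, let
\[
g(z)=\int\limits_{z>x_{k+1}>\dots>x_p>0}
e^{-(z^2+\sum_{j>k}x_j^2)/(2\sigma^2)}\,
w(d_1,\dots,d_{k-1},z,x_{k+1},\dots,x_p)\dd x_{k+1}\cdots\dd x_p ,
\]
with no integration when $k=p$, and put
\[
\mathbb V_{k,0}=\frac{\int_{d_k}^{d_{k-1}}g(z)\dd z}{\int_0^{d_{k-1}}g(z)\dd z}.
\]
This $g$ differs from that of \citet{ctt} by a factor that involves only $d_1,\dots,d_{k-1}$ and cancels in the ratio.

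\begin{test}[ICSV]
The level $\alpha$ rejection region is $\{\mathbb V_{k,0}\le\alpha\}$.
\end{test}

\begin{thm}\label{thm:icsv}
Suppose that $f\in\mathcal F$ satisfies \eqref{eq:null}, or merely \eqref{eq:zero}. Then, given $F=f$ and $d_1,\dots,d_{k-1}$,
\[
\mathbb V_{k,0}\sim\mathrm{Unif}(0,1).
\]
\end{thm}

\subsection{Confidence interval construction}
When \eqref{eq:S} is centered at the signal parameter, no hypothesis is needed.

\begin{thm}\label{thm:ci}
For every $B$, we have $\mathbb S_{k,\tL_k}\sim\mathrm{Unif}(0,1)$, both unconditionally and given $F$ and the $d_j$ with $j\ne k$.
\end{thm}

Consequently $\{\delta:\alpha/2<\mathbb S_{k,\delta}<1-\alpha/2\}$ covers $\tL_k$ with probability $1-\alpha$.

\section{Conditioning on the Null Hypothesis}\label{sec:cond}
The two remarks in this section concern interpretation and are not used in the proofs.

First, \citet{ctt} condition their tests on the first $k-1$ pairs of singular vectors, whereas we condition on all of them. This loses nothing. Under $H_{0,k}$, conditioning on less amounts to averaging over values of $F$ that satisfy \eqref{eq:null}, and a mixture of $\mathrm{Unif}(0,1)$ laws is $\mathrm{Unif}(0,1)$. In particular, both p-values are unconditionally uniform when $B=0$.

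Second, for $B\ne0$ the event \eqref{eq:null} can have probability zero. The conclusion is nevertheless not an artifact of our choice of version. By Lemma~\ref{lem:law} and dominated convergence, $a(f)=\mathbb P(\mathbb S_{k,0}\le\alpha\mid F=f)$ is continuous on $\mathcal F$. The left side of \eqref{eq:null} is also continuous in $f$, and $a(f)=\alpha$ wherever it vanishes. Let $A_n\subset\mathcal F$ be any sets of positive probability on which that left side tends uniformly to zero. By compactness of $\mathcal F$,
\[
\mathbb P(\mathbb S_{k,0}\le\alpha\mid F\in A_n)=\mathbb E[a(F)\mid F\in A_n]\longrightarrow\alpha .
\]
The same holds for $\mathbb V_{k,0}$.

\section{Conclusions}\label{sec:concl}
We have derived the exactness of the CSV test, the ICSV test and the associated intervals from the identity \eqref{eq:two}. The analytic tools are the smoothness of a simple root of a polynomial, integration by parts in Euclidean space, and Fubini's theorem. The argument determines neither the law of the singular vectors nor the normalizing constant of the Wishart density. Both cancel from the p-values.

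\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Gradients, divergences and Laplacians are taken in the $Np$ entries of $Y$. The symbol $\partial_k$ denotes the derivative in the $k$th coordinate of $x\in\R^p$.

\subsection{Lemma \ref{lem:lap} and Proof}
\begin{lemma}\label{lem:lap}
On $\Omega$, the function $d_k$ is smooth and $\nabla d_k=F_k$. Hence $F_k$ is smooth, and
\[
\dv F_k=\Delta d_k=\frac{N-p}{d_k}+\sum_{j\ne k}\frac{2d_k}{d_k^2-d_j^2}=\frac{\partial_kw(d)}{w(d)} .
\]
\end{lemma}

\begin{proof}
The number $d_k^2$ is a simple positive root of the characteristic polynomial of $Y^TY$, so $d_k$ is smooth by the implicit function theorem. For orthogonal $P$ and $Q$, the linear isometry $Y\mapsto PYQ^T$ preserves $d_k$ and carries $F_k$ to $PF_kQ^T$. We may therefore compute at the matrix with diagonal $d_1,\dots,d_p$ and zeros elsewhere. There $F_k$ has a one in position $(k,k)$ and zeros elsewhere.

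Add a small $t$ to entry $(i,j)$, and call the new singular values $s_1,\dots,s_p$.
\begin{itemize}
\item If $i=j$, then $s_j=d_j+t$.
\item If $i>p$, the columns remain orthogonal, and $s_j^2=d_j^2+t^2$.
\item Otherwise only the $2\times2$ block in rows and columns $i,j$ changes. Its norm and determinant give $s_i^2+s_j^2=d_i^2+d_j^2+t^2$ and $s_is_j=d_id_j$, so $(s_i\pm s_j)^2=(d_i\pm d_j)^2+t^2$.
\end{itemize}
In each case the remaining singular values do not move.

If $r(t)^2=r(0)^2+t^2$ with $r$ smooth and $r(0)\ne0$, then $r'(0)=0$ and $r''(0)=1/r(0)$. So only entry $(k,k)$ contributes to $\nabla d_k$, and $\nabla d_k=F_k$. In $\Delta d_k$, each of the $N-p$ entries $(i,k)$ with $i>p$ contributes $1/d_k$. For $j\le p$ with $j\ne k$, each of the two entries $(k,j)$ and $(j,k)$ contributes
\[
\frac12\Bigl(\frac1{d_k+d_j}+\frac1{d_k-d_j}\Bigr)=\frac{d_k}{d_k^2-d_j^2}.
\]
No other entry contributes. By \eqref{eq:w}, the total is $\partial_k\log w(d)$.
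\end{proof}

\subsection{Lemma \ref{lem:law} and Proof}
\begin{lemma}\label{lem:law}
Given $F=f$, the vector $d$ has density
\begin{equation}\label{eq:q}
q_f(x)\ \propto\ w(x)\prod_{j=1}^p e^{-(x_j-\tL_j)^2/(2\sigma^2)},\qquad x\in C,
\end{equation}
where $\tL_j=\langle f_j,B\rangle$.
\end{lemma}

\begin{proof}
Let $m$ be the measure $\mathrm dY/w(d)$ on $\Omega$. Call a smooth function $\phi(f,x)$ on $(\R^{N\times p})^p\times\R^p$ a test function if it vanishes for $x$ outside some compact $K\subset C$. For such $K$, the set $\{Y:d\in K\}$ is a compact subset of $\Omega$ and so has finite $m$-measure.

Adding a small multiple of $F_k$ to $Y$ adds the same multiple to $d_k$, and changes neither $F$ nor the other singular values. The product rule and Lemma~\ref{lem:lap} therefore give
\[
\dv\Bigl(\frac{\phi(F,d)}{w(d)}\,F_k\Bigr)
=\partial_k\Bigl(\frac{\phi}{w}\Bigr)+\frac{\phi}{w}\,\frac{\partial_kw}{w}
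=\frac{\partial_k\phi(F,d)}{w(d)} .
\]
The divergence of a smooth, compactly supported vector field has integral zero. Hence
\begin{equation}\label{eq:ibp}
\int\partial_k\phi(F,d)\dd m=0,\qquad k=1,\dots,p,
\end{equation}
for every test function $\phi$.

Fix a nonnegative $\psi\in C_c^\infty(C)$ with integral one. Given $\phi$, choose a compact convex $K\subset C$ outside which both $\psi$ and $\phi(f,\cdot)$ vanish, for all $f$. For $t\in\R^p$ and $0\le s\le1$, put
\[
\phi_s(f,x)=\phi(f,x+st)\,\psi(x+st-t).
\]
This vanishes for $x\notin K$, because $x$ lies on the segment from $x+st-t$ to $x+st$. Since $\partial\phi_s/\partial s=\sum_kt_k\,\partial_k\phi_s$, equation \eqref{eq:ibp} shows that $\int\phi_s(F,d)\dd m$ does not depend on $s$. Taking $s=0$ and $s=1$ gives
\[
\int\phi(F,d)\,\psi(d-t)\dd m=\int\phi(F,d+t)\,\psi(d)\dd m .
\]
Integrate over $t\in\R^p$. By Fubini's theorem,
\[
\int\phi(F,d)\dd m=\iint\phi(f,x)\dd x\,\nu(\mathrm df),
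\]
where $\nu$ is the image under $F$ of the finite measure $\psi(d)\,m$. Test functions determine locally finite measures on $\mathcal F\times C$. So the map $Y\mapsto(F,d)$ sends $m$ to $\mathrm dx\,\nu(\mathrm df)$, and it sends Lebesgue measure to $w(x)\dd x\,\nu(\mathrm df)$.

Finally, the $F_j$ are orthonormal, so
\[
\|Y-B\|^2=\sum_{j}(d_j-\tL_j)^2+\Bigl(\|B\|^2-\sum_j\tL_j^2\Bigr).
\]
The last bracket depends only on $F$. The Gaussian density of $Y$ is thus a positive function of $F$ times $\prod_je^{-(d_j-\tL_j)^2/(2\sigma^2)}$, which proves \eqref{eq:q}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:csv} and \ref{thm:ci}}
\begin{proof}
In \eqref{eq:q}, fix $x_j=d_j$ for $j\ne k$ and keep the factors that involve $x_k$. This shows that, given $F=f$ and the other singular values, $d_k$ has density proportional to $h_{\tL_k}$ on $(d_{k+1},d_{k-1})$. Thus $\mathbb S_{k,\tL_k}$ is the continuous conditional survival function of $d_k$, evaluated at $d_k$. It is therefore conditionally uniform, and hence unconditionally uniform. This is Theorem~\ref{thm:ci}. Under \eqref{eq:null} we have $\tL_k=0$ by \eqref{eq:zero}, and the conditional statement becomes Theorem~\ref{thm:csv}.
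\end{proof}

\subsection{Proof of Theorem \ref{thm:icsv}}
\begin{proof}
In \eqref{eq:q}, substitute \eqref{eq:zero}, fix $x_j=d_j$ for $j<k$, and integrate out $x_{k+1},\dots,x_p$. Given $F=f$ and $d_1,\dots,d_{k-1}$, the density of $d_k$ is then proportional to $g$ on $(0,d_{k-1})$. Its survival function, evaluated at $d_k$, is $\mathbb V_{k,0}$, which is therefore uniform.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Bakry and Zani(2013)]{bakry}
Bakry, D. and Zani, M. (2013). Random symmetric matrices on Clifford algebras. arXiv:1312.6291.

\bibitem[Bru(1989)]{bru}
Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. \emph{J. Multivariate Anal.} \textbf{29} 127--136.

\bibitem[Cand\`es, Sing-Long and Trzasko(2013)]{candes}
Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} \textbf{61} 4643--4657. arXiv:1210.4139.

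\bibitem[Choi, Taylor and Tibshirani(2017)]{ctt}
Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: Estimation of the true rank of a noisy matrix. \emph{Ann. Statist.} \textbf{45} 2590--2617. arXiv:1410.8260.

\bibitem[Dyson(1962)]{dyson}
Dyson, F. J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} \textbf{3} 1191--1198.

\bibitem[Edelman and Rao(2005)]{edelman}
Edelman, A. and Rao, N. R. (2005). Random matrix theory. \emph{Acta Numer.} \textbf{14} 233--297.

\bibitem[James(1964)]{james}
James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. \emph{Ann. Math. Statist.} \textbf{35} 475--501.

\bibitem[Muirhead(1982)]{muirhead}
Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem[Perry et al.(2024)]{perry}
Perry, R., Panigrahi, S., Bien, J. and Witten, D. (2024). Inference on the proportion of variance explained in principal component analysis. arXiv:2402.16725.

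\bibitem[Stein(1981)]{stein}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.

\bibitem[Taylor, Loftus and Tibshirani(2013)]{tlt}
Taylor, J., Loftus, J. and Tibshirani, R. J. (2013). Inference in adaptive regression via the Kac--Rice formula. arXiv:1308.3020.

\end{thebibliography}
\end{document}
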